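# Submodular Prophet Inequality: A Tight Bound for Online Selection under a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker observes independent random items one at a time and may keep at most $k$ of them. Each decision is final, and the utility of the kept items is a monotone submodular function. She is compared with a prophet who sees all items in advance. This model is due to Rubinstein and Singla (2017), and the best ratio that can be guaranteed for all $k$ has remained unknown. We show that it is exactly $1/2$, as for a single item. The ratio is attained by a deterministic rule with one threshold, even if the arrival order adapts to everything revealed so far. The proof refines the reachability argument that Tang and Yuan (2021) used for cascade submodular maximization. We also obtain $1/2-\epsilon$ in polynomial time. When the order is known, a number of samples that depends only on $\epsilon$ suffices. Finally, we give improved ratios for knapsack constraints and for non-monotone utilities. All our guarantees assume that the order does not depend on realizations that are still hidden.

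## 1. Introduction

Many selection decisions must be made before all candidates have been seen. A platform that recruits a customer panel, for example, meets its visitors one by one and has a limited number of invitations. It knows the distribution of each visitor's type, but it learns the type only when the visitor arrives. Two similar panel members give overlapping feedback, so the value of the panel is naturally a submodular function of its members' types.

A prophet inequality measures how much is lost by deciding online. When one item may be kept, the decision maker can secure half of the expected offline optimum, and no more (Krengel and Sucheston 1978). Rubinstein and Singla (2017) extended the model to submodular utilities and proved a very small constant ratio. Lucier (2017) asked for better bounds, and Chekuri and Livanos (2021) and Qiu and Singla (2022) improved the constant substantially. Their algorithms lose one factor when they build a fractional solution and another when they round it online. For small $k$ the product stays below $1/2$. This leaves a basic question open: *does the classical ratio $1/2$ hold for every monotone submodular utility and every cardinality constraint?* We prove that it does. Three features of the setting matter for our results.

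**Cardinality Constraint.** At most $k$ items may be kept, where $k\ge1$ is arbitrary. Keeping an item uses a slot, and it also lowers the marginal utility of later items.

**Arrival Order.** A *fixed* order is chosen before any item is realized. An *adaptive* order picks the next item as a possibly random function of all earlier realizations and decisions. An *almighty* adversary may also use the realizations of items that have not yet arrived. Our main theorem covers fixed and adaptive orders. It does not cover the almighty adversary, which Chekuri and Livanos (2021) and Qiu and Singla (2022) allow.

**Information.** Our main rule needs one number about the distributions, namely the prophet's expected utility. That number is hard to compute in general, so we treat computation separately.

### 1.1 Summary of Contributions

We first give upper bounds that hold regardless of running time (Section 3). We then apply the reachability argument of Tang and Yuan (2021) to a threshold rule. This yields the ratio $\rho(1-\rho)\le 1/4$, where $\rho$ is the probability that the rule reaches the end of the sequence with a free slot (Section 4).

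Our main step is to apply the same argument to one item at a time (Section 5). The two lower bounds behind $\rho(1-\rho)$ can then be added. The result is the tight ratio $1/2$, valid for all $k$ and all adaptive orders.

In Section 6 we obtain $1/2-\epsilon$ in polynomial time. For a known fixed order, $O(\epsilon^{-2}\log(1/\epsilon))$ samples of each item are enough. In Section 7 we give two extensions for fixed orders: the ratio $1/4$ under a knapsack constraint, and a ratio of at least $1/(2e)$ for non-monotone utilities.

Table 1 collects the notation. All proofs are in the appendix.

**Table 1. Main Notation**

| Notation | Description |
|---|---|
| $X_i$, $\mathcal X$ | Realization of item $i$; the set $\{X_1,\dots,X_n\}$ |
| $g(\mathcal S)$, $g(a\mid\mathcal S)$ | Utility of $\mathcal S$; marginal utility $g(\mathcal S\cup\{a\})-g(\mathcal S)$ |
| $s(a)$, $b$ | Size of element $a$; budget of the threshold rule |
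| $\mathrm{OPT}$ | Expected utility of the prophet |
| $\tau$, $\mathcal J$ | Threshold; random set accepted by the rule |
| $\rho$ | Reachability of the end of the sequence |
| $u(g,\mathcal A)$, $U(\tau)$ | Surplus of a set $\mathcal A$; expected surplus of $\mathcal X$ |

## 2. Literature Review

Four lines of work are closely related to this paper.

### 2.1 Prophet Inequalities with Additive Utility

For one item, Samuel-Cahn (1984) showed that a threshold exceeded with probability $1/2$ attains the ratio $1/2$. Half of the prophet's value is another valid threshold; see Kleinberg and Weinberg (2012), who extend the ratio to matroids. For $k$ items the ratio tends to one (Hajiaghayi et al. 2007, Alaei 2014, Jiang et al. 2022).

Threshold analyses in this literature split the collected value into revenue and surplus, and our Lemma 4 has the same form. They bound the surplus separately for each item, which is not possible when utilities overlap. Feldman et al. (2015) obtain $1/2$ for auctions with submodular buyers, but their objective is still a sum over the arrivals.

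### 2.2 Submodular Prophet Inequalities

Rubinstein and Singla (2017), Chekuri and Livanos (2021), and Qiu and Singla (2022) round a fractional solution with a greedy online contention resolution scheme (Feldman et al. 2016). To our knowledge, the best published bounds are those of Qiu and Singla. A $(\beta,c)$-selectable scheme gives them the ratio $c(1-e^{-\beta}-\epsilon)$ for monotone utilities. This is $1/5.02$ for matroids and $1/13.40$ for knapsacks. For a cardinality constraint it improves with $k$ and tends to $1-1/e$. For non-monotone utilities they obtain $1/20.07$ for matroids and $1/6.33$ as $k\to\infty$.

These algorithms run in polynomial time and tolerate the almighty adversary. Our main result uses no fractional solution, and it compares the algorithm directly with the prophet.

### 2.3 Cascade Models

In a cascade model, a user scans a list and may leave after each entry. Kempe and Mahdian (2008) observed, for additive utilities, that entries reached with small probability can be dropped. Tang and Yuan (2021, Lemma 2) extended this to submodular utilities. Their argument has two steps:

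1. The value of a sequence is at most the value of a prefix plus the value of the remaining suffix, weighted by the probability of reaching it.
2. The suffix on its own is worth no more than the optimum.

Combined with a bound on the retained prefix, this gives a guarantee with the factor $\rho(1-\rho)$. Their problem is offline and has no prophet. We apply their two steps to the prophet's surplus. In Section 7.2 we also use the back-to-front telescoping from the proof of their Lemma 8.

### 2.4 Submodular Optimization

Accepting an element whose marginal utility is at least $\mathrm{OPT}/(2k)$ is a known $1/2$-approximation for a deterministic stream (Kumar et al. 2013, Badanidiyuru et al. 2014). That analysis needs the optimum of the realized input. Here only its expectation is known, and the realized optimum may be far from it. The rule is therefore familiar, and our contribution is its guarantee. Abdi et al. (2026) study the submodular secretary problem, where the order is uniformly random and no distribution is given.

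## 3. Preliminaries and Problem Formulation

### 3.1 Preliminaries

#### 3.1.1 Utility of Selected Items

There are $n$ items. Item $i$ is a random variable $X_i$ with values in a finite set $\Omega_i$ of *elements*. The variables are independent, and the sets $\Omega_i$ are disjoint. Let $\Omega=\bigcup_i\Omega_i$ and $\mathcal X=\{X_1,\dots,X_n\}$. The utility $g:2^\Omega\to\mathbb R_{\ge0}$ is given by a value oracle, and we write $g(a)$ for $g(\{a\})$.

**Assumption 1.** *We have $g(\emptyset)=0$, and $g(a\mid\mathcal S)\ge g(a\mid\mathcal T)\ge0$ whenever $\mathcal S\subseteq\mathcal T$ and $a\notin\mathcal T$.*

In particular, $g(\mathcal S\cup\mathcal T)\le g(\mathcal S)+g(\mathcal T)$. Each element has a size $s(a)>0$, and $s(\mathcal S)=\sum_{a\in\mathcal S}s(a)$. Under a cardinality constraint all sizes equal one. General sizes are needed for Section 7.1.

#### 3.1.2 Item Scanning Process

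The process repeats the following steps until every item has arrived.

> 1. The arrival order names an item $i$ that has not yet arrived.
> 2. The decision maker observes $X_i$.
> 3. She accepts or rejects $X_i$, and the decision is final.

### 3.2 Problem Formulation

At most $k$ elements may be accepted. Without loss of generality, $k\le n$. Define
$$\mathrm{opt}(\mathcal X)=\max\{g(\mathcal S):\mathcal S\subseteq\mathcal X,\ |\mathcal S|\le k\},\qquad \mathrm{OPT}=\mathbb E[\mathrm{opt}(\mathcal X)].$$
An online algorithm has *ratio* $\alpha$ if its expected utility is at least $\alpha\,\mathrm{OPT}$ on every instance. Let $c_k$ be the supremum of the achievable ratios when the distributions and a fixed order are known and running time is unrestricted. Our goal is to determine $\inf_k c_k$.

The first upper bound is classical.

**Theorem 1.** *$c_1\le1/2$.*

The second shows that a large budget does not remove the loss, in contrast to the additive case. Its construction combines the disjoint groups of Babaioff et al. (2007) with the partition systems of Feige (1998).

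**Theorem 2.** *For every $k$, $c_k\le1-(1-1/k)^k$.*

## 4. Warming Up: Threshold Selection under a Fixed Order

We begin with a direct use of the reachability argument. It introduces the algorithm and shows what has to be improved.

### 4.1 Algorithm Design

The algorithm accepts every element of sufficient marginal utility until its budget is used up.

> **Algorithm 1: Threshold Selection**
>
> **Input:** threshold $\tau\ge0$, budget $b$. **Output:** $\mathcal J$.
>
> 1. Set $\mathcal J=\emptyset$.
> 2. For each arriving element $a$: if $s(\mathcal J)<b$ and $g(a\mid\mathcal J)\ge\tau s(a)$, add $a$ to $\mathcal J$.
> 3. Return $\mathcal J$.

With unit sizes and $b=k$, the output is feasible. The *strict* version of the algorithm requires $g(a\mid\mathcal J)>\tau s(a)$. All guarantees below hold for both versions.

**Definition 1 (Reachability).** The reachability of the end of the sequence is $\rho=\Pr[s(\mathcal J)<b]$.

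**Definition 2 (Surplus).** For $\mathcal A\subseteq\Omega$, let
$$u(g,\mathcal A)=\max_{\mathcal S\subseteq\mathcal A}\big(g(\mathcal S)-\tau s(\mathcal S)\big),\qquad U(\tau)=\mathbb E[u(g,\mathcal X)].$$

The maximum in Definition 2 has no budget constraint. The function $U$ is non-negative and non-increasing. It appears only in the analysis.

### 4.2 Performance Analysis

The expected surplus bounds the prophet's utility.

**Lemma 1.** *If $\mathcal O\subseteq\mathcal X$ is a random set with $\mathbb E[s(\mathcal O)]\le b$, then $\mathbb E[g(\mathcal O)]\le U(\tau)+\tau b$. In particular, $\mathrm{OPT}\le U(\tau)+k\tau$.*

We now cut the sequence at the point where the algorithm runs out of slots. The first bound below is the counterpart of Lemma 2 of Tang and Yuan (2021).

**Lemma 2.** *For a fixed order, unit sizes and $b=k$,*
$$\mathbb E[g(\mathcal J)]\ge\rho\,U(\tau)\qquad\text{and}\qquad\mathbb E[g(\mathcal J)]\ge(1-\rho)\,k\tau.$$

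**Theorem 3.** *In the same setting, $\mathbb E[g(\mathcal J)]\ge\rho(1-\rho)\,\mathrm{OPT}$.*

At $\rho=1/2$ this gives the ratio $1/4$.

## 5. Threshold Selection under General Model

We now allow adaptive orders and remove the remaining factor of two.

### 5.1 Algorithm Design

We run Algorithm 1 with unit sizes, $b=k$ and
$$\tau=\frac{\mathrm{OPT}}{2k}.$$
This rule is deterministic and needs no knowledge of the order.

### 5.2 Performance Analysis

We show that the two bounds of Lemma 2 can be added. The obstacle is a correlation: the realizations that are best for the prophet may be the ones on which the algorithm fills its slots early. To control it, we cut the sequence after its first item.

For an element $a$, define
$$g_a(\mathcal S)=g(\mathcal S\cup\{a\})-g(a),\qquad \delta_a=\max\{g(a)-\tau s(a),\,0\}.$$
The function $g_a$ again satisfies Assumption 1.

**Lemma 3.** *For every $\mathcal A\subseteq\Omega$ and $a\notin\mathcal A$:*

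*(i) $u(g,\mathcal A)\le u(g,\mathcal A\cup\{a\})\le\delta_a+u(g,\mathcal A)$;*

*(ii) $u(g,\mathcal A\cup\{a\})\le g(a)+u(g_a,\mathcal A)$.*

Part (i) is the two-step argument of Section 2.3 for a prefix of length one. It says that the first element raises the prophet's surplus by at most $\delta_a$. If the algorithm later uses up its budget, it has collected $\delta_a$ in addition to $\tau b$. This extra amount pays for the correlation.

**Lemma 4.** *For arbitrary positive sizes, every $\tau\ge0$, every real $b$, and every adaptive order, Algorithm 1 satisfies*
$$\mathbb E[g(\mathcal J)]\ \ge\ \rho\,U(\tau)+(1-\rho)\,\tau b.$$

Our main theorem follows.

**Theorem 4.** *For every $k$ and every adaptive order, Algorithm 1 with $b=k$ and $\tau=\mathrm{OPT}/(2k)$ satisfies*
$$\mathbb E[g(\mathcal J)]\ \ge\ \tfrac12\,\mathrm{OPT}.$$
*The same bound holds for any threshold at which $\rho=1/2$.*

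Thus both classical single-item thresholds extend to submodular utilities.

**Corollary 5.** *We have $c_k\ge1/2$ for every $k$, and $\inf_k c_k=1/2$.*

**Remark.** This rule does not tolerate the almighty adversary. Let $k\ge2$ and $0<\eta<1$, and take a weighted coverage function with the following items:

- deterministic items $d_1,\dots,d_k$ that cover disjoint regions of weight one;
- a deterministic item $z$ that covers a $1/k$ fraction of each of these regions;
- an item that covers a separate region of weight $k/\eta$ with probability $\eta$, and nothing otherwise.

Then $\mathrm{OPT}=2k-\eta$, so $1-1/k<\tau<1$. The adversary shows $d_1,\dots,d_k$ first when the rare element is present, and shows $z$ first otherwise. The rule earns at most $1+\eta k$ in expectation.

## 6. Computing the Threshold

### 6.1 Known Order

The second statement of Theorem 4 lets us avoid estimating $\mathrm{OPT}$. We only need to estimate a probability. The reachability need not be monotone in $\tau$, but it suffices to find two neighboring thresholds between which it crosses $1/2$. Below, a *sample* is an independent copy of $\mathcal X$.

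> **Algorithm 2: Threshold Selection from Samples**
>
> **Input:** $\epsilon\in(0,1/8)$, $k$, a fixed order.
>
> 1. Set $t=\lceil\log_2(1/\epsilon)\rceil$, $L=\lceil t/\epsilon\rceil$ and $N=\lceil\ln(2(L+1)/\epsilon)/(2\epsilon^2)\rceil$.
> 2. Run the offline greedy algorithm for $k$ steps on each of $t$ samples. Let $B$ be twice the largest utility found.
> 3. For $j=0,\dots,L$, let rule $j$ be Algorithm 1 with $b=k$ and $\tau_j=jB/(kL)$. Use the strict version for $j\ge1$.
> 4. Run every rule on $N$ fresh samples. Let $\hat\rho_j$ be the fraction on which rule $j$ accepts fewer than $k$ elements. Note that $\hat\rho_0=0$.
> 5. If $\hat\rho_j<1/2-\epsilon$ for all $j$, run rule $0$ on the real items and stop.
> 6. Otherwise, let $j\ge1$ be the smallest index with $\hat\rho_j\ge1/2-\epsilon$. Choose $\alpha\in[0,1]$ with $\alpha\hat\rho_j+(1-\alpha)\hat\rho_{j-1}=1/2-\epsilon$.
> 7. On the real items, run rule $j$ with probability $\alpha$ and rule $j-1$ otherwise.

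**Theorem 6.** *Algorithm 2 has ratio $1/2-4\epsilon$. It uses $O(\epsilon^{-2}\log(1/\epsilon))$ samples and $O(nk\log(1/\epsilon)+n\epsilon^{-3}\log^2(1/\epsilon))$ value queries.*

### 6.2 Unknown Order

When the order is unknown, the reachability cannot be simulated. For large $k$ we use the following result of Qiu and Singla (2022, Theorem 1.6 and Table 1): for every fixed $\epsilon'>0$ and all sufficiently large $k$, a randomized polynomial-time algorithm has ratio $1-1/e-\epsilon'$ against the almighty adversary. For the remaining values of $k$, we estimate $\mathrm{OPT}$ and apply Lemma 4.

**Theorem 7.** *Suppose the distributions are given explicitly. There is a randomized algorithm, with running time polynomial in the input size and $1/\epsilon$, that has ratio $1/2-\epsilon$ for every $k$ and every adaptive order.*

The degree of this polynomial is a large absolute constant. Theorem 2 and the result just cited also give $\lim_{k\to\infty}c_k=1-1/e$.

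## 7. Extensions

We consider two extensions. The first changes the constraint, and the second drops monotonicity. Both concern fixed orders, and we make no claim about their running time.

### 7.1 Extension 1: Incorporating a Knapsack Constraint

Suppose each element has a size $s(a)\in(0,1]$, and the kept elements must have total size at most one. The size of an item may therefore be random and correlated with its utility. Let $\mathrm{OPT}$ be the prophet's expected utility under this constraint.

We simulate Algorithm 1 with $b=1$ and $\tau=\mathrm{OPT}/2$. At most one element of the simulated set pushes its total size above one. Call this element, if it exists, the *overflow element*. As is usual for knapsack problems, we split the solution there. A fair coin, tossed in advance, decides whether we keep only the overflow element or all the other simulated elements.

**Theorem 8.** *For every fixed order, known or unknown, this algorithm is feasible and has ratio $1/4$.*

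### 7.2 Extension 2: Non-monotone Utility

We return to the cardinality constraint. Now $g$ is non-negative and submodular with $g(\emptyset)=0$, but need not be monotone. Lemma 3(ii) fails in this case.

We use instead the back-to-front telescoping of Tang and Yuan (2021, Lemma 8). The marginal utility of each item is measured against the *later* items. It is then independent of whether that item is reached. This lets us use the rounding scheme of Alaei (2014), which was designed for additive utilities, at no further loss.

**Theorem 9.** *Let $\gamma_k=1-1/\sqrt{k+3}$. For a known fixed order and a non-negative submodular utility, there is an online algorithm with ratio $\gamma_k/e$.*

This ratio is at least $1/(2e)>1/5.44$ for every $k$, and it tends to $1/e$.

## 8. Conclusion

The optimal prophet inequality for monotone submodular utilities under cardinality constraints has ratio $1/2$. One threshold attains it, and the ratio can be approached in polynomial time. The proof applies a reachability argument from cascade submodular maximization to one item at a time. The exact value of $c_k$ for each $k\ge2$ remains open, as does the question of whether $1/2$ is achievable for all $k$ against the almighty adversary.

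## Appendix

### Proof of Theorem 1

Let $g$ be additive. The first item is worth $1$. The second is worth $1/\eta$ with probability $\eta$, and $0$ otherwise. Every online algorithm earns at most $1$ in expectation, while $\mathrm{OPT}=2-\eta$. Let $\eta\to0$. ∎

### Proof of Theorem 2

The items are the pairs $(r,j)\in[m]\times[k]$, in lexicographic order. We call $r$ the row of the item. Item $(r,j)$ is realized as an element $a_{rj}$ with probability $\eta$, and as a null element otherwise.

Let $g(\mathcal S)$ be the fraction of vectors $\omega\in[k]^m$ such that $\omega_r=j$ for some $a_{rj}\in\mathcal S$. This is a coverage function bounded by one. A complete row $\{a_{r1},\dots,a_{rk}\}$ has utility one, so $\mathrm{OPT}\ge1-(1-\eta^k)^m$.

Consider any online algorithm. Given the history up to one of its acceptances, the probability that a later item of the same row is non-null is at most $k\eta$. There are at most $k$ acceptances. Hence the algorithm accepts two non-null elements of one row with probability at most $k^2\eta$.

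Outside this event, its non-null elements lie in distinct rows, and its utility is at most $1-(1-1/k)^k$. Its expected utility is therefore at most $1-(1-1/k)^k+k^2\eta$. Let $m\to\infty$ and then $\eta\to0$. ∎

### Proof of Lemma 1

Since $\mathcal O\subseteq\mathcal X$, we have $g(\mathcal O)\le u(g,\mathcal X)+\tau s(\mathcal O)$ for every outcome. Take expectations. ∎

### Proof of Lemma 2

Number the items in arrival order. Let $T$ be the position of the $k$-th acceptance, with $T=n$ if there is none. Split any $\mathcal S\subseteq\mathcal X$ by position into $\mathcal S_{\le T}$ and $\mathcal S_{>T}$.

Each $a\in\mathcal S_{\le T}\setminus\mathcal J$ was rejected while a slot was free. By submodularity, $g(a\mid\mathcal J)\le\tau$. Therefore
$$g(\mathcal S_{\le T})\le g(\mathcal J)+\sum_{a\in\mathcal S_{\le T}\setminus\mathcal J}g(a\mid\mathcal J)\le g(\mathcal J)+\tau|\mathcal S_{\le T}|.$$
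Since $g(\mathcal S)\le g(\mathcal S_{\le T})+g(\mathcal S_{>T})$, it follows that
$$u(g,\mathcal X)\le g(\mathcal J)+u(g,\mathcal X_{>T}).$$

The last term is zero when $|\mathcal J|<k$. The event that the $k$-th acceptance occurs at position $\ell$ is independent of $\mathcal X_{>\ell}$, and $\mathbb E[u(g,\mathcal X_{>\ell})]\le U(\tau)$. These events have total probability $1-\rho$. Hence
$$U(\tau)\le\mathbb E[g(\mathcal J)]+(1-\rho)U(\tau),$$
which is the first bound. The second holds because $|\mathcal J|=k$ implies $g(\mathcal J)\ge k\tau$. ∎

### Proof of Theorem 3

Average the two bounds of Lemma 2 with weights $1-\rho$ and $\rho$. This gives $\mathbb E[g(\mathcal J)]\ge\rho(1-\rho)(U(\tau)+k\tau)$. Now apply Lemma 1. ∎

### Proof of Lemma 3

The first inequality in (i) holds because the maximum on its right ranges over more sets.

For the other two inequalities, take any $\mathcal S\subseteq\mathcal A\cup\{a\}$ and put $\mathcal S'=\mathcal S\setminus\{a\}$. If $a\notin\mathcal S$, then $g(\mathcal S)-\tau s(\mathcal S)\le u(g,\mathcal A)$. If $a\in\mathcal S$, subadditivity gives
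$$g(\mathcal S)-\tau s(\mathcal S)\le\big(g(a)-\tau s(a)\big)+\big(g(\mathcal S')-\tau s(\mathcal S')\big)\le\delta_a+u(g,\mathcal A).$$
This proves (i). In both cases, monotonicity gives
$$g(\mathcal S)-\tau s(\mathcal S)\le g(\mathcal S'\cup\{a\})-\tau s(\mathcal S')=g(a)+g_a(\mathcal S')-\tau s(\mathcal S').$$
The right side is at most $g(a)+u(g_a,\mathcal A)$, which proves (ii). ∎

### Proof of Lemma 4

The claimed bound is affine in $\rho$, and $U(\tau)$ does not depend on the order. We may therefore condition on the internal randomness of the order and assume that it is a deterministic function of the history.

Fix $\tau$. We use induction on the number of items, simultaneously for all utilities satisfying Assumption 1, all real budgets, and all such orders. Write $U=U(\tau)$.

If $b\le0$, then $\mathcal J=\emptyset$ and $\rho=0$, so the claim reads $0\ge\tau b$. If $b>0$ and there are no items, then $\rho=1$ and $U=0$. The claim holds in both cases.

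Now let $b>0$ and $n\ge1$. Let $i$ be the first item in the order, and let $\mathcal Y=\mathcal X\setminus\{X_i\}$. The set $\mathcal Y$ is independent of $X_i$. Put $U_0=\mathbb E[u(g,\mathcal Y)]$. For each $a$ in the support of $X_i$, define
$$V_a=\mathbb E[g(\mathcal J)\mid X_i=a],\qquad \rho_a=\Pr[s(\mathcal J)<b\mid X_i=a],\qquad M_a=\mathbb E[u(g,\mathcal Y\cup\{a\})].$$
The averages of these quantities over $a=X_i$ are $\mathbb E[g(\mathcal J)]$, $\rho$ and $U$, respectively.

We first show that
$$V_a\ \ge\ \rho_aM_a+(1-\rho_a)(\tau b+\delta_a).\tag{1}$$

*Case 1: $a$ is rejected.* Then $g(a)\le\tau s(a)$, so $\delta_a=0$, and Lemma 3(i) gives $M_a=U_0$. The rest of the run is Algorithm 1 on the remaining items, with utility $g$, budget $b$, and some adaptive order. Its reachability is $\rho_a$. The induction hypothesis gives
$$V_a\ge\rho_aU_0+(1-\rho_a)\tau b,$$
which is (1).

*Case 2: $a$ is accepted.* Then $\delta_a=g(a)-\tau s(a)$. The rest of the run is Algorithm 1 on the remaining items, with utility $g_a$, budget $b-s(a)$, and some adaptive order. Its reachability is again $\rho_a$. The induction hypothesis gives
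$$\begin{aligned}V_a&\ge g(a)+\rho_a\,\mathbb E[u(g_a,\mathcal Y)]+(1-\rho_a)\,\tau\,(b-s(a))\\&=\rho_a\big(g(a)+\mathbb E[u(g_a,\mathcal Y)]\big)+(1-\rho_a)(\tau b+\delta_a).\end{aligned}$$
By Lemma 3(ii), $g(a)+\mathbb E[u(g_a,\mathcal Y)]\ge M_a$. This proves (1).

Next, Lemma 3(i) gives $M_a\le\delta_a+U_0$ and $U_0\le U$. Hence
$$\delta_a\ge M_a-U.\tag{2}$$
Substituting (2) into (1), we obtain
$$V_a\ \ge\ \rho_aM_a+(1-\rho_a)(\tau b+M_a-U)\ =\ M_a+(1-\rho_a)(\tau b-U).$$
The product $\rho_aM_a$ has cancelled, and $\tau b-U$ does not depend on $a$. Averaging over $a$ gives
$$\mathbb E[g(\mathcal J)]\ \ge\ U+(1-\rho)(\tau b-U)\ =\ \rho\,U+(1-\rho)\,\tau b.$$
This completes the induction. ∎

### Proof of Theorem 4

By Lemmas 1 and 4,
$$\mathbb E[g(\mathcal J)]\ge\rho\,(\mathrm{OPT}-k\tau)+(1-\rho)\,k\tau.\tag{3}$$
The right side equals $\mathrm{OPT}/2$ if $k\tau=\mathrm{OPT}/2$, and also if $\rho=1/2$. ∎

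### Proof of Corollary 5

Theorem 4 gives $c_k\ge1/2$ for every $k$, and Theorem 1 gives $c_1\le1/2$. ∎

### Proof of Theorem 6

The algorithm uses $t+N$ samples and $O(tnk+LNn)$ queries, which gives the stated bounds.

Let $\mu$ be a median of $\mathrm{opt}(\mathcal X)$, so that $\Pr[\mathrm{opt}(\mathcal X)\ge\mu]\ge1/2$ and $\Pr[\mathrm{opt}(\mathcal X)>\mu]\le1/2$. The offline greedy algorithm attains at least a $1-1/e>1/2$ fraction of the optimum (Nemhauser et al. 1978). Hence $B$ is at least the optimum of each of the first $t$ samples, and at most twice the sum of these optima. It follows that
$$\Pr[B\ge\mu]\ge1-2^{-t}\ge1-\epsilon,\qquad \mathbb E[B]\le2t\,\mathrm{OPT}.$$

Given $B$, let $\rho_j$ be the reachability of rule $j$. By Hoeffding's inequality and a union bound, $|\hat\rho_j-\rho_j|\le\epsilon$ for all $j$ with probability at least $1-\epsilon$. Call the samples *good* if this holds and $B\ge\mu$. They are good with probability at least $1-2\epsilon$.

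Fix good samples. If the strict rule $L$ accepts $k$ elements, then $\mathrm{opt}(\mathcal X)>k\tau_L=B\ge\mu$. Thus $\rho_L\ge1/2$ and $\hat\rho_L\ge1/2-\epsilon$, so the algorithm reaches Step 6. The mixed reachability $\bar\rho=\alpha\rho_j+(1-\alpha)\rho_{j-1}$ lies in $[1/2-2\epsilon,\,1/2]$.

Apply Lemma 4 to rules $j-1$ and $j$, and use $U(\tau_{j-1})\ge U(\tau_j)\ge0$ and $\tau_j\ge\tau_{j-1}\ge0$. The expected utility on the real items is at least
$$\begin{aligned}\bar\rho\,U(\tau_j)+(1-\bar\rho)\,k\tau_{j-1}&\ge\left(\tfrac12-2\epsilon\right)\left(U(\tau_j)+k\tau_j-\tfrac BL\right)\\&\ge\left(\tfrac12-2\epsilon\right)\mathrm{OPT}-\tfrac{B}{2L}.\end{aligned}$$
The last step uses Lemma 1.

When the samples are not good, the utility is still non-negative. The overall expected utility is therefore at least
$$(1-2\epsilon)\left(\tfrac12-2\epsilon\right)\mathrm{OPT}-\frac{\mathbb E[B]}{2L}\ \ge\ \left(\tfrac12-3\epsilon\right)\mathrm{OPT}-\epsilon\,\mathrm{OPT}.$$
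This is the claimed ratio. ∎

### Proof of Theorem 7

Apply the result of Qiu and Singla stated in Section 6.2 with $\epsilon'=0.1$. It gives an absolute constant $k_0$ and a polynomial-time algorithm with ratio greater than $1/2$ for all $k>k_0$. Assume from now on that $k\le k_0$.

Order $\Omega$ by non-increasing $g(a)$, breaking ties in a fixed way. For $a\in\Omega_i$, let $E_a$ be the event that $a$ is the first element of $\mathcal X$ in this ordering. These events partition the probability space, and
$$\pi_a:=\Pr[E_a]=\Pr[X_i=a]\prod_{j\ne i}\Pr[X_j\text{ comes after }a].$$
Conditioned on $E_a$, the items remain independent and have explicit distributions.

For each $a$ with $\pi_a>0$, draw one sample conditioned on $E_a$, and compute its optimum $Y_a$ by enumerating the $O(n^{k_0})$ feasible sets. Monotonicity and subadditivity give $g(a)\le Y_a\le k\,g(a)$. Let $Y=\sum_a\pi_aY_a$. Then
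$$\mathbb E[Y]=\mathrm{OPT},\qquad 0\le Y\le k\sum_a\pi_a\,g(a)\le k\,\mathrm{OPT}.$$
Hence $\mathrm{Var}(Y)\le\mathbb E[Y^2]\le k\,\mathrm{OPT}^2$. The average $Z$ of $\lceil k/\epsilon^2\rceil$ independent copies of $Y$ therefore satisfies $\mathbb E|Z-\mathrm{OPT}|\le\epsilon\,\mathrm{OPT}$.

Run Algorithm 1 with $b=k$ and $\tau=Z/(2k)$. The estimate $Z$ is independent of the real items, so (3) applies conditionally on $Z$. The conditional expected utility is at least
$$\min\left\{\mathrm{OPT}-\tfrac Z2,\ \tfrac Z2\right\}=\tfrac12\big(\mathrm{OPT}-|Z-\mathrm{OPT}|\big).$$
Taking expectations gives the ratio $(1-\epsilon)/2\ge1/2-\epsilon$. ∎

### Proof of Theorem 8

Write the simulated set as $\mathcal J=\mathcal J'\cup\mathcal J''$, where $\mathcal J''$ contains the overflow element, if any, and $\mathcal J'$ contains the rest. Both parts have total size at most one. When the simulation accepts an element, we know at once which part it belongs to. The algorithm is therefore feasible and online.

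Lemma 1 with $b=1$ gives $U(\tau)\ge\mathrm{OPT}/2=\tau b$. Lemma 4 then gives $\mathbb E[g(\mathcal J)]\ge\mathrm{OPT}/2$. The order is fixed, so the simulation is independent of the coin. By subadditivity, the expected utility is
$$\tfrac12\,\mathbb E[g(\mathcal J')+g(\mathcal J'')]\ \ge\ \tfrac12\,\mathbb E[g(\mathcal J)]\ \ge\ \tfrac14\,\mathrm{OPT}.$$
This is the claimed ratio. ∎

### Proof of Theorem 9

For $y\in[0,1]^\Omega$, let $G(y)$ be the expected utility of a set that contains each $a$ independently with probability $y_a$. We use three published results.

- **(A)** If $g$ is non-negative and submodular, and a random set $\mathcal O$ has marginals $x$, then some $y$ with $0\le y\le x$ satisfies $G(y)\ge\mathbb E[g(\mathcal O)]/e$ (Chekuri and Livanos 2021, Theorem 1.2).
- **(B)** Suppose a random set $\mathcal R$ with marginals $y$ contains at most one element of each $\Omega_i$, chosen independently over $i$. Then $\mathbb E[g(\mathcal R)]\ge G(y)$ for every submodular $g$ (a special case of Qiu and Singla 2022, Theorem 1.3 and Proposition 2.7).
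- **(C)** Suppose the items are active independently, with known probabilities that sum to at most $k$. There is a randomized rule that declares each item open or closed before seeing whether it is active, using only the past. Each item is open with probability exactly $\gamma_k$, and at most $k$ items are both open and active (Alaei 2014, the conservative magician).

Let $\mathcal O$ be the prophet's set, and take $y$ from (A). Then $\sum_ay_a\le k$, and $y_a\le\Pr[X_i=a]$ for $a\in\Omega_i$. When $X_i=a$, call item $i$ active with probability $y_a/\Pr[X_i=a]$, using an independent coin. Let $\mathcal R_i=\{X_i\}$ if item $i$ is active, and $\mathcal R_i=\emptyset$ otherwise. By (A) and (B), the set $\mathcal R=\bigcup_i\mathcal R_i$ satisfies $\mathbb E[g(\mathcal R)]\ge\mathrm{OPT}/e$.

Number the items in arrival order and apply (C). Let $I_i$ indicate that item $i$ is open, and let $\mathcal J$ consist of the realizations of the items that are open and active. This set is feasible. Since $\mathcal J_{>i}\subseteq\mathcal R_{>i}$, submodularity gives
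$$g(\mathcal J_{\ge i})-g(\mathcal J_{>i})=I_i\big(g(\mathcal R_i\cup\mathcal J_{>i})-g(\mathcal J_{>i})\big)\ \ge\ I_i\big(g(\mathcal R_{\ge i})-g(\mathcal R_{>i})\big).$$
The indicator $I_i$ is independent of $(\mathcal R_i,\dots,\mathcal R_n)$ and has mean exactly $\gamma_k$. Taking expectations and summing over $i$ yields $\mathbb E[g(\mathcal J)]\ge\gamma_k\,\mathbb E[g(\mathcal R)]\ge(\gamma_k/e)\,\mathrm{OPT}$. ∎
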